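# A Complex-Weighted Imputation Algorithm for Efficient Inference with High-Dimensional Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative imputation is widely used to estimate parameters from incomplete data, but the confidence intervals attached to it have been justified only when the number of variables is small. We propose an imputation algorithm that gives valid and efficient intervals when the number of variables $p$ is nearly as large as the sample size $n$. The data are multivariate Gaussian with no sparsity, and they are missing at random under an unknown, possibly non-monotone mechanism. Each iteration imputes a fresh subsample and averages it with complex weights whose higher power sums vanish. If $p=o(n/\log^6 n)$, the resulting estimate of a regression coefficient, a partial correlation or another analytic functional is asymptotically normal and attains the observed-data information bound, although the model may have nearly $n^2$ parameters. Its variance is obtained from the fluctuations of the chains alone. The range of $p$ is optimal up to logarithmic factors. No preliminary estimate is needed when the missing rate is below a constant. At higher rates, a starting value of constant accuracy in operator norm suffices.

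## 1 Introduction

In a data table with hundreds of columns, even a low missing rate leaves almost no row complete. The usual remedy is to impute the missing entries from a joint model, most often the multivariate Gaussian. Analysts are advised to include many variables in this model, because doing so makes it more plausible that the data are missing at random (MAR) in the sense of Rubin (1976). They then need standard errors for a few parameters of a very large model.

Liang et al. (2018) introduced the imputation-consistency (IC) algorithm for such problems. It extends the stochastic EM algorithm (Celeux and Diebolt, 1985) and alternates two steps:

- **I-step**: *Complete the data by a draw from their conditional distribution under the current parameter.*
- **C-step**: *Update the parameter by applying a consistent estimator to the completed data.*

They gave conditions for consistency, including global contraction of the population update, and left the assessment of uncertainty in general high-dimensional problems open. In fixed dimension this question is well understood (Rubin, 1987; Wang and Robins, 1998; Nielsen, 2000). In high dimensions there are two obstacles.

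The first is the variance. Averaging a complete-data variance along the chain leaves out the information lost through missingness. The second and harder obstacle is the bias. Even with complete data, the plug-in estimate of an entry of the concentration matrix can have a bias of order $p/n$, which exceeds its standard error once $p\gg\sqrt n$. With missing data, even the maximum likelihood estimate of a single variance can have a bias larger than $n^{-1/2}$; see Remark R2.

Existing results do not overcome these obstacles under a general MAR mechanism. The theory of M-estimators with $d$ parameters requires roughly $d^2=o(n)$ (Portnoy, 1988; He and Shao, 2000), and the jackknife relaxes this to roughly $d^{3/2}=o(n)$ (Lin et al., 2024). Since $d\asymp p^2$ here, these conditions read $p=o(n^{1/4})$ and $p=o(n^{1/3})$. For complete Gaussian data, Koltchinskii (2021) and Koltchinskii and Zhilova (2021) attained efficiency for $p\le n^{a}$, $a<1$, by iterating the parametric bootstrap. With incomplete data, that approach would require simulating the unknown mechanism.

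Moment corrections (Loh and Wainwright, 2012; Lounici, 2014) and the intervals built on them (Wang et al., 2019) assume that the data are missing completely at random (MCAR). The tests of Wang et al. (2015) for high-dimensional EM rely on sparsity. The bias corrections of Robins et al. (2008) and Celentano and Wainwright (2023) treat a single missing outcome. Recent theory for general non-monotone MAR data concerns rates of density estimation (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026).

We propose the complex imputation-consistency (CIC) algorithm, which removes both obstacles for $p=o(n/\log^6n)$. It does not model the missingness, and it computes neither a bias term nor an information matrix. To our knowledge, it is the first method shown to give root-$n$ inference under general non-monotone MAR mechanisms in this range. It also estimates the whole covariance matrix at the operator-norm rate $\sqrt{p/n}$, up to logarithms.

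Several ingredients have precedents. Stefanski (1989) cancelled bias by adding imaginary Gaussian noise of known variance, and Stefanski and Cook (1995) estimated a variance by the negative of a simulation variance. Our weights play the same role for noise of unknown distribution. They come from the zeros of the truncated exponential series studied by Szegő (1924). The use of fresh data at each iteration follows Cappé and Moulines (2009) and Balakrishnan et al. (2017), and the proof uses backward iteration of random maps (Diaconis and Freedman, 1999).

Section 2 presents the algorithm and its guarantees. Sections 3 and 4 apply them to Gaussian graphical models and linear regression, and Section 5 discusses limitations. The formal statements and all proofs are in the Appendix.

## 2 The Complex Imputation-Consistency Algorithm

### 2.1 The CIC Algorithm

Let $X\in\mathbb R^p$ have the constant 1 as its first coordinate, and let the other coordinates be jointly Gaussian with a nonsingular covariance. The parameter is $\Sigma^*=E XX^\top$, which encodes the mean and the covariance. We observe $n$ independent copies of $O=(S,X_S)$, where the set $S$ of observed coordinates contains 1. The mechanism is MAR: $P(S=s\mid X=x)$ depends on $x$ only through $x_s$. It is unknown and may change with $n$.

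We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. Transposition never involves complex conjugation.

Fix a real positive definite starting value $\Sigma_0$, independent of the data, and replace $X$ by $\Sigma_0^{-1/2}X$. Unless stated otherwise, all matrices refer to these standardized coordinates, in which the starting value is $I$. Record $i$ then reveals $H_iX_i$, where $H_i$ is a real matrix with orthonormal rows determined by $S_i$. For a radius $r<1$, let
$$\mathcal B=\{\Sigma\in\mathbb C^{p\times p}:\ \Sigma=\Sigma^\top,\ \|\Sigma-I\|\le r\}.$$
The Frobenius projection $\Pi$ onto $\mathcal B$ clips the singular values of $\Sigma-I$ at $r$. On $\mathcal B$, define $\Sigma^{1/2}$ by its power series about $I$. With independent $\xi_i\sim N(0,I_p)$, put
$$
\begin{aligned}
W_i(\Sigma)&=H_i^\top(H_i\Sigma H_i^\top)^{-1}H_i,\\
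u_i(\Sigma)&=W_i(\Sigma)(X_i-\Sigma^{1/2}\xi_i),\\
\tilde X_i(\Sigma)&=\Sigma^{1/2}\xi_i+\Sigma u_i(\Sigma).
\end{aligned}\tag{1}
$$
Only observed values enter (1). For real $\Sigma$, it is the standard way to draw from $N(0,\Sigma)$ conditionally on the observed coordinates (Hoffman and Ribak, 1991). The formula is holomorphic in $\Sigma$, so it can also be used at a complex parameter.

Set $m=\lceil\log n\rceil$, $T_0=\lceil\log^{3/2}n\rceil$, $T=\lceil\log^2n\rceil$ and $b=m\lfloor n/(mT)\rfloor$. Let $z_1,\dots,z_m$ be the zeros of $\sum_{j=0}^m z^j/j!$, and let $\omega_k=-m/z_k$. Lemma 1 shows that
$$\sum_{k=1}^m\omega_k=m,\qquad \sum_{k=1}^m\omega_k^j=0\quad(2\le j\le m),\qquad |\omega_k|\le4.\tag{2}$$

Divide the first $bT$ records into $T$ batches of size $b$, and each batch into groups of size $m$. Within each group, assign $\omega_1,\dots,\omega_m$ to the records in an independent random order, and let $w_i$ be the weight of record $i$. Start from $\Sigma^{(0)}=I$ and do the following for $t=1,\dots,T$:

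- **I-step**: *Compute $\tilde X_i=\tilde X_i(\Sigma^{(t-1)})$ for the records of batch $t$.*
- **C-step**: *Set $\Sigma^{(t)}=\Pi\big(b^{-1}\sum_{i\in\text{batch }t}w_i\tilde X_i\tilde X_i^\top\big)$.*

Each record is imputed once. Apart from $O(T)$ matrix decompositions, the whole chain therefore costs a constant multiple of one full I-step and C-step.

The weights work as follows. The $j$th cumulant of a weighted sum of i.i.d. terms is proportional to $\sum_i w_i^j$. By (2), the noise in the C-step has no cumulants of orders $2,\dots,m$. It therefore creates almost no bias when it passes through a holomorphic map. Both the later iterations and the parameter of interest $\psi(\Sigma)$ are such maps.

Theorem 1 of the Appendix makes this precise. For $t>T_0$, the error $\psi(\Sigma^{(t)})-\psi(\Sigma^*)$ equals a centered linear statistic plus a remainder of order $\sqrt p/n$, up to logarithms. Plug-in estimates have a remainder of order $p/n$ even with complete data.

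The theorem applies in either of two situations. In the first, $\Sigma^*$ is well conditioned and each variable has a missing rate below a constant, and nothing else is assumed about the MAR mechanism. In the second, the missing rate is unrestricted, the fraction of missing information is bounded away from one, and $\Sigma_0$ has constant relative accuracy in operator norm.

### 2.2 Confidence Intervals from Several Chains

Run $K$ chains on the same batches and groups, with independent weight assignments and imputation noise. Let $\hat\psi_k\in\mathbb C$ be the average of $\psi(\Sigma^{(t)})$ over $T_0<t\le T$ in chain $k$. Define
$$\hat\psi=\frac1K\sum_{k=1}^K\operatorname{Re}\hat\psi_k,\qquad
\hat V=\frac1K\sum_{k=1}^K\Big\{(\operatorname{Im}\hat\psi_k)^2-(\operatorname{Re}\hat\psi_k-\hat\psi)^2\Big\}.\tag{3}$$

This replaces Rubin's combining rule. Because $\sum_k\omega_k^2=0$, the real and imaginary errors of a chain have asymptotically the same variance. The imaginary error can be observed, since the target is real. Subtracting the variation between chains leaves the sampling variance.

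Let $\sigma^2/n$ be the Cramér–Rao bound for $\psi$ from the observed data. Our main result, Theorem 2, states that if $p=o(n/\log^6n)$ and $K\to\infty$ arbitrarily slowly, then
$$\sqrt n\,\{\hat\psi-\psi(\Sigma^*)\}/\sigma\to_d N(0,1),\qquad n\hat V/\sigma^2\to_p1.\tag{4}$$
Thus $\hat\psi\pm1.96\max(\hat V,0)^{1/2}$ has asymptotic coverage 95% and the efficient length.

## 3 Inference for Gaussian Graphical Models in Presence of Missing Data

In the original coordinates, let $\Omega=(\Sigma^*)^{-1}$. Deleting its first row and column gives the concentration matrix. The edge between variables $j$ and $k$ is measured by the partial correlation
$$\psi=-\Omega_{jk}/(\Omega_{jj}\Omega_{kk})^{1/2}.$$

Corollary 1 shows that (3) gives an efficient interval for this quantity, and hence a test for the edge. The graph may be dense, and no minimum edge strength is required. The corollary covers every MAR mechanism with a small constant missing rate. It also covers every MCAR mechanism under which each pair of variables is observed with probability bounded below. In both cases the sample may contain no complete record. The same holds for $p^{-1/2}\log\det\Sigma^*$, and so for the entropy of the model.

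## 4 Inference for Linear Regression in Presence of Missing Data

Let variable $j$ be the response and the others the covariates. The coefficient of variable $k$ is $-\Omega_{jk}/\Omega_{jj}$, and the error variance is $1/\Omega_{jj}$. Corollary 1 applies to both. The response and all covariates may have missing values, and the missingness of a covariate may depend on the observed response. The covariance of the covariates is unknown, and the coefficient vector may be dense.

When there are more covariates than records, Liang et al. (2018) suggest sure screening, which typically keeps about $n/\log n$ variables. Such a model is far too large for fixed-dimensional inference. Suppose that screening on an independent sample keeps $o(n/\log^6n)$ covariates, including all active ones with probability tending to one. Suppose also that the retained variables are MAR by themselves, as they are under MCAR. Then Corollary 1, applied conditionally on the screening sample, gives valid intervals for the retained coefficients.

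## 5 Discussion

The CIC algorithm gives efficient inference from incomplete Gaussian data in nearly the whole range of dimensions where root-$n$ inference is possible from complete data (Remark R3). The proof rests on a property of stochastic imputation. At the true parameter, an imputed record has exactly the distribution of a complete record, whatever the MAR mechanism. Running the chain backwards lets us evaluate all the noise at that parameter, where Gaussian concentration is available.

The result has limitations. The model is Gaussian and the functional is analytic, so Lasso-type C-steps are not covered. For general MAR mechanisms with a high missing rate, we assume a starting value and do not construct one. The constants and logarithmic factors have not been optimized, and we have not studied finite-sample performance numerically.

## Appendix

### 1. Conditions and preliminary facts

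Let $\Omega=(\Sigma^*)^{-1}$. For real symmetric $A$ and $B$, define
$$\langle A,B\rangle_*=\tfrac12\operatorname{tr}(\Omega A\Omega B),\qquad s_A(x)=\langle A,xx^\top-\Sigma^*\rangle_*.$$
These definitions are invariant under linear changes of coordinates. Let $\mathcal T$ be the tangent space of the model, which is $\{A:A_{11}=0\}$ in the original coordinates. For $A\in\mathcal T$, $s_A(X)$ is the complete-data score in direction $A$, and its variance is $\langle A,A\rangle_*$. For $A$ orthogonal to $\mathcal T$, $s_A(X)=0$.

The fraction of missing information is the operator $F$ defined by
$$\langle A,FB\rangle_*=E\operatorname{Cov}\{s_A(X),s_B(X)\mid O\}.$$
It is self-adjoint and nonnegative, and its range lies in $\mathcal T$. We extend $F$ linearly, and $\langle\cdot,\cdot\rangle_*$ bilinearly, to complex matrices.

Let $g\in\mathcal T$ satisfy $D\psi(\Sigma^*)[B]=\langle g,B\rangle_*$ for $B\in\mathcal T$. The observed-data information is $I-F$, so the information bound is
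$$\sigma^2=\langle g,(I-F)^{-1}g\rangle_*.$$

In the following conditions, $\gamma\in(0,1]$, $\kappa\ge1$, $r_0>0$ and $L\ge1$ are fixed. The dimension, the parameter, the mechanism and $\psi$ may depend on $n$.

- **(A1)** The eigenvalues of $F$ are at most $1-\gamma$.
- **(A2)** One of the following holds.
  - (a) $r=c_0\gamma$ and $\|\Sigma^*-I\|\le r/2$, where $c_0\le1/8$ is a small absolute constant.
  - (b) $\Sigma_0$ is diagonal, $\|\Sigma^*-I\|\le1-1/\kappa$, $r=1-1/(2\kappa)$, and $\max_jP(j\notin S)\le\epsilon_0$, where $\epsilon_0>0$ is a small constant depending only on $\kappa$.
- **(A3)** On the complex symmetric matrices with $\|\Sigma-\Sigma^*\|<r_0$, the function $\psi$ is holomorphic, is real at real arguments, and satisfies $|D\psi(\Sigma)[B]|\le L\|B\|_F$. Also, $\sigma\ge1/L$. Outside this set $\psi$ may be defined arbitrarily.
- **(A4)** $p=o(n/\log^6n)$.

**Remark R1** *(On the information condition).* The operator $F$ is the Jacobian at $\Sigma^*$ of the population EM map. Liang et al. (2018) assume that this map contracts on the whole parameter space. Condition (A1) concerns only the true parameter, and says that the observed information is a fixed fraction of the complete information. By Lemma 2, (A2)(b) implies (A1) with $\gamma=1/2$, and we use that value in case (b).

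Put
$$q=p+\log n,\qquad\delta=(q\log n/b)^{1/2},\qquad\rho=1-\gamma/2.$$
Then $\delta\to0$, $\sqrt{q/b}=o(\delta)$ and $mq/b\le2\delta^2$. All statements are for large $n$, and $C$ denotes constants depending only on $\gamma,\kappa,r_0,L$. In Lemmas 2 and 3, $C$ is absolute in case (a) and depends only on $\kappa$ in case (b), so $c_0$ and $\epsilon_0$ can be chosen after $C$. Lipschitz constants refer to the Frobenius norm. Until Part 5 we condition on the weights.

We use four standard facts. See Vershynin (2018) for Gaussian concentration and the net argument behind (T2), and Tropp (2012, Theorem 1.6) for (T3).

- **(T1)** If $G$ is standard Gaussian, then $\operatorname{Var}f(G)\le E|\nabla f(G)|^2$. If $f$ is 1-Lipschitz, then $P(|f(G)-Ef(G)|>x)\le2e^{-x^2/2}$.
- **(T2)** A $p\times k$ matrix with independent, uniformly sub-Gaussian columns has norm at most $C(\sqrt p+\sqrt k+x)$ with probability at least $1-e^{-x^2}$.
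- **(T3)** Let $Z_i$ be independent centered $d\times d$ matrices with $\|Z_i\|\le a$. Suppose that $\sum EZ_iZ_i^\dagger$ and $\sum EZ_i^\dagger Z_i$ have norm at most $v$, where $\dagger$ is the adjoint. Then $P(\|\sum Z_i\|>x)\le2d\exp\{-x^2/(2v+2ax/3)\}$.
- **(T4)** A real or complex Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem).

**Lemma 1.** *The weights satisfy (2).*

*Proof.* Let $e_m(z)=\sum_{j\le m}z^j/j!=\prod_k(1+\omega_kz/m)$. Near zero, $\log e_m(z)=z+O(z^{m+1})$. Comparing coefficients gives the power sums. For $|z|\le m/4$,
$$|e^z-e_m(z)|\le\frac{|z|^m}{m!}\sum_{j\ge1}4^{-j}\le(e/4)^m<e^{-m/4}\le|e^z|.$$
Hence $e_m$ has no zero in this disc, and $|\omega_k|\le4$. ∎

### 2. Proof of contraction

For one batch, let $\Xi$, $U(\Sigma)$ and $Y(\Sigma)$ be the $p\times b$ matrices with columns $b^{-1/2}\xi_i$, $b^{-1/2}u_i(\Sigma)$ and $b^{-1/2}\tilde X_i(\Sigma)$. Let $\Lambda=\operatorname{diag}(w_i)$. Then $Y=\Sigma^{1/2}\Xi+\Sigma U$, and the update before projection is
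$$M(\Sigma)=Y(\Sigma)\Lambda Y(\Sigma)^\top.$$

Put $P_i(\Sigma)=I-\Sigma W_i(\Sigma)$. On $\mathcal B$ we have $\|W_i\|\le(1-r)^{-1}$. For $\Sigma,\Sigma'\in\mathcal B$ and $B=\Sigma-\Sigma'$,
$$W_i(\Sigma)-W_i(\Sigma')=-W_i(\Sigma)BW_i(\Sigma').$$
Substituting into (1) gives
$$
\begin{gathered}
u_i(\Sigma)-u_i(\Sigma')=-W_i(\Sigma)v_i,\qquad\tilde X_i(\Sigma)-\tilde X_i(\Sigma')=P_i(\Sigma)v_i,\\
v_i=(\Sigma^{1/2}-\Sigma'^{1/2})\xi_i+Bu_i(\Sigma').
\end{gathered}\tag{5}
$$

Let $R$ be the derivative of the square root at $\Sigma^*$. Telescoping each term of the power series gives
$$
\begin{aligned}
\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F&\le C\|B\|_F,\\
\|\Sigma^{1/2}-\Sigma'^{1/2}-R[B]\|_F&\le C(\|\Sigma-\Sigma^*\|+\|\Sigma'-\Sigma^*\|)\|B\|_F.
\end{aligned}\tag{6}
$$

A superscript $*$ will denote evaluation at $\Sigma^*$. Call a batch *regular* if:

1. $\|\Xi\|+\|U^*\|\le C$ and $\max_i(|\xi_i|^2+|u_i^*|^2)\le Cq$;
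2. $\|DM(\Sigma^*)[B]-FB\|_F\le C\delta\|B\|_F$ for all complex symmetric $B$;
3. in case (b), for each $j$, the submatrices of $\Xi$ and $U^*$ formed by the columns with $j\notin S_i$ have norm at most $\epsilon_1:=C\{\epsilon_0\log(e/\epsilon_0)\}^{1/2}$.

**Lemma 2.** *We have $\|FB\|_F\le(1-3\gamma/4)\|B\|_F$, and (A2)(b) implies (A1) with $\gamma=1/2$. A batch is regular with probability at least $1-n^{-20}$.*

*Proof.* In case (a), the condition number of $\Sigma^*$ is at most $1+2r$. Hence the Frobenius operator norm of $F$ is at most $(1-\gamma)(1+2r)\le1-3\gamma/4$. In case (b), (T1) applied conditionally on $O$ and the Cauchy–Schwarz inequality give
$$\langle A,FA\rangle_*\le2\sum_jE\big\{1(j\notin S)(\Omega A\Omega X)_j^2\big\}\le C\sqrt{\epsilon_0}\,\|A\|_F^2.$$
For small $\epsilon_0$, this proves both assertions about $F$.

Under MAR, the law of $X$ given $O$ is the Gaussian conditional law given $X_S$. Hence $\tilde X_i^*$ has the law of $X$, and $W_i^*X_i=\Omega E(X_i\mid O_i)$ is sub-Gaussian by Jensen's inequality. Given $S_i$, the vector $W_i^*\Sigma^{*1/2}\xi_i$ is Gaussian with bounded covariance. Thus $u_i^*$ is sub-Gaussian, and property 1 follows from (T2).

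For property 3, each variable is missing in at most $2\epsilon_0b$ records of the batch, except with probability at most $pe^{-\epsilon_0b/3}$. Apply (T2), with a union bound over all sets of $\lfloor2\epsilon_0b\rfloor$ columns.

For property 2, let $J_i$ be the derivative of $\tilde X_i\tilde X_i^\top$ at $\Sigma^*$. By (5),
$$J_i[B]=P_i^*(R[B]\xi_i+Bu_i^*)\tilde X_i^{*\top}+\text{transpose}.$$
Differentiating the conditional Gaussian density gives $E(J_i[B]\mid O_i)=\operatorname{Cov}\{X_iX_i^\top,s_B(X_i)\mid O_i\}$, so $EJ_i=F$. Moreover,
$$\|J_i[B]\|_F\le C(|R[B]\xi_i|+|Bu_i^*|)\,|\tilde X_i^*|,\qquad
\|J_i^\dagger[A]\|_F\le C|A\tilde X_i^*|\,(|\xi_i|+|u_i^*|).$$

A sub-Gaussian vector $u$ satisfies $(E|Bu|^4)^{1/2}\le C\|B\|_F^2$. By Cauchy–Schwarz, $EJ_i^\dagger J_i$ and $EJ_iJ_i^\dagger$ therefore have norm at most $Cp$. Also, $\|J_i\|\le Cq$ except with probability $n^{-30}$, and truncation at this level changes the mean by at most $Cpn^{-15}$. Since $\sum w_i=b$ and $|w_i|\le4$, (T3) bounds the norm of $b^{-1}\sum w_iJ_i-F$ by $C(\delta+\delta^2)$ with the required probability. ∎

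Closeness to $\Sigma^*$ in operator norm does not by itself control the imputations, because the pattern may depend on the data. We therefore introduce the $p\times(p+b)$ matrix
$$N(\Sigma)=\big[\,\Sigma-\Sigma^*,\ \ U(\Sigma)-U^*\,\big],$$
and call $\Sigma$ *good* for the batch if $\|N(\Sigma)\|<\delta$. For large $n$, the closed operator-norm ball of radius $\delta$ about $\Sigma^*$ lies in the interior of $\mathcal B$.

**Lemma 3.** *Let the batch be regular, $\Sigma'$ good, $\Sigma\in\mathcal B$ and $B=\Sigma-\Sigma'$.*

*(i) $\|U(\Sigma)-U(\Sigma')\|_F\le C\|B\|_F$, and $|u_i(\Sigma)-u_i(\Sigma')|\le C\sqrt q\,\|B\|_F$ for each $i$.*

*(ii) If $\Sigma$ is also good, then $\|M(\Sigma)-M(\Sigma')-FB\|_F\le C\delta\|B\|_F$. In particular, $\|M(\Sigma)-M(\Sigma')\|_F\le\rho\|B\|_F$.*

*(iii) If $M(\Sigma')\in\mathcal B$, then $\|\Pi M(\Sigma)-M(\Sigma')\|_F\le\rho\|B\|_F$, whether or not $\Sigma$ is good.*

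*Proof.* The matrix with columns $b^{-1/2}v_i$ is
$$V=(\Sigma^{1/2}-\Sigma'^{1/2})\Xi+BU(\Sigma'),$$
so $\|V\|_F\le C\|B\|_F$. Applying (5) to the pair $(\Sigma',\Sigma^*)$ gives $|u_i(\Sigma')|\le C\sqrt q$. Hence $|v_i|\le C\sqrt q\|B\|_F$, and (i) follows.

Let $Y'=Y(\Sigma')$ and $\Delta=Y(\Sigma)-Y'$. Then $\|Y'-Y^*\|\le C\delta$, $\|\Delta\|_F\le C\|B\|_F$, and
$$M(\Sigma)-M(\Sigma')=Q_1+Q_2,\qquad Q_1=\Delta\Lambda Y'^\top+Y'\Lambda\Delta^\top,\qquad Q_2=\Delta\Lambda\Delta^\top.$$
The derivative $DM(\Sigma^*)[B]$ has the form of $Q_1$, with $Y^*$ in place of $Y'$ and with $\Delta$ replaced by the matrix $\Delta_0$ whose columns are $b^{-1/2}P_i^*(R[B]\xi_i+Bu_i^*)$. By (5), (6) and the bound $\|P_i(\Sigma)-P_i^*\|\le C\|\Sigma-\Sigma^*\|$,
$$\|\Delta-\Delta_0\|_F\le C(\delta+\|\Sigma-\Sigma^*\|)\|B\|_F.$$
Together with property 2, this yields
$$\|Q_1-FB\|_F\le C(\delta+\|\Sigma-\Sigma^*\|)\|B\|_F,\qquad\|Q_2\|_1\le4\|\Delta\|_F^2.\tag{7}$$
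If $\Sigma$ is good, then $\|\Delta\|\le C\delta$, so $\|Q_2\|_F\le C\delta\|B\|_F$. This proves (ii).

For (iii), put $B^+=\Pi M(\Sigma)-M(\Sigma')$, so that $\|B^+\|\le2r$. The variational inequality for a projection gives
$$\|B^+\|_F^2\le\operatorname{Re}\operatorname{tr}\{(B^+)^\dagger(Q_1+Q_2)\}\le\|Q_1\|_F\|B^+\|_F+2r\|Q_2\|_1.\tag{8}$$
Assume $B\neq0$, and let $x=\|B^+\|_F/\|B\|_F$. In case (a), (7) and (8) give
$$x^2\le(1-3\gamma/4+Cr+C\delta)x+Cr.$$
Since $\rho\ge1/2$, this forces $x\le\rho$ when $c_0$ is small.

In case (b), write $P_i=(\Sigma-\Sigma W_i\Sigma)\Sigma^{-1}$. The first factor is bounded and is supported on the missing rows and columns. Thus
$$|P_iv_i|^2\le C\sum_{j\notin S_i}|(\Sigma^{-1}v_i)_j|^2.$$
Sum first over the records in which $j$ is missing, using property 3, and then over $j$. This gives $\|\Delta\|_F\le C(\epsilon_1+\delta)\|B\|_F$. Now (8) gives $x\le C(\epsilon_1+\delta)$, which is at most $\rho$ when $\epsilon_0$ is small. ∎

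### 3. Proof that the noise creates no bias

Let $M_t$ and $N_t$ refer to batch $t$. The noise of that batch at the true parameter is
$$\eta_t=M_t(\Sigma^*)-\Sigma^*=\frac1b\sum_{i\in\text{batch }t}w_i(\tilde X_i^*\tilde X_i^{*\top}-\Sigma^*).$$
The $\tilde X_i^*$ are independent copies of $X$, so the law of $\eta_t$ does not involve the mechanism. Fix a batch, and let $y_k$ be the part of this sum that comes from its first $k$ groups. Thus $y_0=0$, and $y_{b/m}$ is the whole sum.

**Lemma 4.** *Let $f$ be a 1-Lipschitz function on the complex symmetric matrices.*

*(i) If $f$ is real, then $\operatorname{Var}f(y_k)\le C/b$, and for $1\le x\le b/2$,*
$$P\{|f(y_k)-Ef(y_k)|>C\sqrt{x/b}\}\le3e^{-x}.$$

*(ii) Let $\tau=c\delta$ for a constant $c>0$, and let $z=y_k-y_{k-1}$. Then $E\|z\|_F\le1$ and $P(\|z\|_F\ge\tau)\le n^{-30}$. If $f$ is holomorphic on the Frobenius ball of radius $\tau$ about a fixed $y$, then $|Ef(y+z)-f(y)|\le n^{-30}$.*

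*Proof.* (i) The matrix with columns $\tilde X_i^*$ is an affine function of a standard Gaussian matrix $G$. As a function of $G$, $y_k$ has a derivative of norm at most $C(\|G\|+\sqrt b)/b$. The variance bound follows from (T1).

Next replace $G$ by its projection onto $\{\|G\|\le3\sqrt b\}$. This makes $y_k$ a $Cb^{-1/2}$-Lipschitz function. It changes $y_k$ with probability at most $e^{-b/2}$, and by Cauchy–Schwarz it changes $Ef(y_k)$ by at most $Cpe^{-b/4}$. The tail bound now follows from (T1).

(ii) Let $\ell$ be a complex linear form. The $j$th cumulant of $\ell(z)$, defined algebraically from its moments, equals $b^{-j}\sum_k\omega_k^j$ times the $j$th cumulant of $\ell(XX^\top-\Sigma^*)$. It vanishes for $j=1$ by centering, and for $2\le j\le m$ by (2). Hence $E\ell(z)^j=0$ for $1\le j\le m$. Powers of linear forms span the homogeneous polynomials. Therefore every homogeneous holomorphic polynomial in $z$ of degree $1,\dots,m$ has mean zero.

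By Minkowski's inequality and the moment bounds for $|X|^2$,
$$(E\|z\|_F^{m+1})^{1/(m+1)}\le Cm(p+m)/b\le C\delta^2.\tag{9}$$

Let $f_j$ be the term of degree $j$ in the Taylor series of $f$ at $y$, and put $x=\|z\|_F/\tau$. Cauchy's estimate gives $|f_j(z)|\le\tau x^j$ for $j\ge1$. For every $z$, we then have
$$\Big|f(y+z)-f(y)-\sum_{j=1}^mf_j(z)\Big|\le2\tau(2x)^{m+1}.$$
For $x\le1/2$, this follows by summing the tail of the series. For $x>1/2$, the left side is at most $\tau x+\tau\sum_{j=1}^mx^j$, which is smaller than the right side.

Taking expectations and using (9) bounds the bias by $2\tau(C\delta)^{m+1}$. Markov's inequality bounds $P(\|z\|_F\ge\tau)$ by $(C\delta)^{m+1}$. Both are eventually below $n^{-30}$, because $\delta\to0$ and $m\ge\log n$. ∎

The later iterations are known to be well behaved only on a random set. The next lemma shows, by one induction, that the noise stays in this set and that it creates no bias there.

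Add an independent auxiliary batch $T+1$. For $s\le t\le T$, define
$$\Phi_{s,t}(y)=M_t\circ\cdots\circ M_{s+1}(\Sigma^*+y),\qquad N_{s,t}(y)=N_{t+1}(\Phi_{s,t}(y)),$$
with $\Phi_{s,s}(y)=\Sigma^*+y$. Let $\mathcal U_s$ be the open set of $y$ for which, successively for $t=s,\dots,T$, the matrix $\Phi_{s,t}(y)$ is good for batch $t+1$. These objects depend only on the batches after $s$, so they are independent of $\eta_s$.

**Lemma 5.** *Condition on the batches after $s$. Suppose that they are regular, that $0\in\mathcal U_s$, and that $\max_t\|N_{s,t}(0)\|\le\delta/4$.*

*(i) With probability at least $1-n^{-19}$, $\eta_s\in\mathcal U_s$ and*
$$\|N_{s,t}(\eta_s)-N_{s,t}(0)\|\le C\rho^{t-s}\sqrt{q/b}\qquad(s\le t\le T).$$

*(ii) Let $f$ be holomorphic and 1-Lipschitz on $\mathcal U_s$, and determined by the later batches. With probability at least $1-n^{-18}$, $\eta_s\in\mathcal U_s$ and $|f(\eta_s)-f(0)|\le C\sqrt{\log n/b}$.*

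*Proof.* On $\mathcal U_s$, both $\Phi_{s,t}$ and $N_{s,t}$ are holomorphic. By Lemma 3, their Lipschitz constants there are at most $\rho^{t-s}$ and $C_1\rho^{t-s}$. Put $\tau=\delta/(4C_1)$.

Suppose that $y\in\mathcal U_s$ and $\max_t\|N_{s,t}(y)\|\le\delta/2$. We claim that the Frobenius ball of radius $\tau$ about $y$ lies in $\mathcal U_s$. On the intersection of the ball with $\mathcal U_s$, every $\|N_{s,t}\|$ is at most $3\delta/4$. By continuity, this intersection is closed as well as open in the ball, which proves the claim.

Let $y_k$ be the partial sums of batch $s$. Let $\mathcal E_k$ be the event that, for all $j\le k$, we have $y_j\in\mathcal U_s$ and
$$\|N_{s,t}(y_j)-N_{s,t}(0)\|\le C_2\rho^{t-s}\sqrt{q/b}\qquad(s\le t\le T).$$
The constant $C_2$ is chosen below. Since $\sqrt{q/b}=o(\delta)$, on $\mathcal E_k$ the ball of radius $\tau$ about $y_k$ lies in $\mathcal U_s$. We prove by induction that $P(\mathcal E_k^c)\le kn^{-20}$. This is clear for $k=0$. Assume it up to $k-1$.

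*Step 1: means.* Let $f$ be holomorphic and 1-Lipschitz on $\mathcal U_s$, and extend it by (T4). The increment $y_j-y_{j-1}$ is independent of $y_0,\dots,y_{j-1}$. Use Lemma 4(ii) on $\mathcal E_{j-1}$, and the Lipschitz property on its complement. For $j\le k$, this gives
$$|Ef(y_j)-Ef(y_{j-1})|\le n^{-30}+P(\mathcal E_{j-1}^c).$$
Summing over $j$ and using the variance bound of Lemma 4(i), we obtain
$$|Ef(y_k)-f(0)|\le n^{-17},\qquad E|f(y_k)-f(0)|^2\le C/b.\tag{10}$$
Also, $P(\mathcal E_{k-1}\cap\{y_k\notin\mathcal U_s\})\le n^{-30}$.

*Step 2: one direction.* Fix $t$ and a unit vector $a\in\mathbb C^p$. On $\mathcal U_s$, consider the row vector
$$h(y)=\rho^{-(t-s)}a^\top\{N_{s,t}(y)-N_{s,t}(0)\}.$$
Its coordinates are holomorphic and vanish at 0. The first $p$ are 1-Lipschitz. By Lemma 3(i), the other $b$ are $C\sqrt{q/b}$-Lipschitz. The squares of these constants sum to at most $Cq$.

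Extend each coordinate separately, apply (10) to it, and use Markov's inequality. With probability at least $3/4$, we have $y_k\in\mathcal U_s$ and $|h(y_k)|\le C\sqrt{q/b}$.

Now extend the real function $|h|$ from $\mathcal U_s$ to a $C_1$-Lipschitz function $\bar h$. The variance of $\bar h(y_k)$ is at most $C/b$, so the previous bound implies $E\bar h(y_k)\le C\sqrt{q/b}$. Lemma 4(i) with $x=30q$ gives
$$P\{\bar h(y_k)>C_3\sqrt{q/b}\}\le3e^{-30q},$$
where $C_3$ depends on neither $k$ nor $C_2$.

*Step 3: all directions.* Take a union bound over $t$ and over a $1/2$-net of the unit sphere of $\mathbb C^p$ with at most $25^p$ points. With $C_2=2C_3$,
$$P(\mathcal E_k^c)\le P(\mathcal E_{k-1}^c)+n^{-30}+3T\,25^pe^{-30q}\le kn^{-20}.$$
This completes the induction and proves (i). Part (ii) follows from (i), (10) and the tail bound in Lemma 4(i), applied to the real and imaginary parts of $f$. ∎

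### 4. Proof of the expansion of the chain

**Theorem 1.** *Assume (A1)–(A4). For large $n$, with probability at least $1-n^{-10}$, the following hold for all $T_0<t\le T$:*
$$\|\Sigma^{(t)}-\Sigma^*\|\le C\log n\,\sqrt{\frac{p+\log n}{n}},$$
$$\Big|\psi(\Sigma^{(t)})-\psi(\Sigma^*)-\sum_{s=1}^t\langle g,F^{t-s}\eta_s\rangle_*\Big|\le C\,\frac{\sqrt{p+\log n}\,\log^3n}{n}.$$

*Proof.* Consider the chain $\bar\Sigma^{(t)}=M_t\circ\cdots\circ M_1(\Sigma^*)$, which starts at the truth and uses no projection. We have
$$\Phi_{s,t}(\eta_s)=\Phi_{s-1,t}(0),\qquad\Phi_{t,t}(0)=\Sigma^*,\qquad N_{t,t}(0)=0.\tag{11}$$

Apply Lemma 5(i) for $s=T,T-1,\dots,1$. Suppose that its conclusion holds for all indices greater than $s$, and that the batches after $s$ are regular. This event depends only on those batches. On it, (11) gives $0\in\mathcal U_s$ and
$$\|N_{s,t}(0)\|\le C\sqrt{q/b}\sum_{j\ge0}\rho^j\le\delta/4,$$
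so the lemma applies at $s$. Hence, with probability at least $1-n^{-18}$, all batches are regular, each $\bar\Sigma^{(t)}$ is good for batch $t+1$, and
$$\|\bar\Sigma^{(t)}-\Sigma^*\|\le C\sqrt{q/b}.$$

On this event, Lemma 3(iii) gives $\|\Sigma^{(t)}-\bar\Sigma^{(t)}\|_F\le\rho^t\sqrt p$. For $t>T_0$ this is below $n^{-10}$. The first assertion follows, and it suffices to prove the second for $\bar\Sigma^{(t)}$.

If $\|\Sigma-\Sigma^*\|\le\delta$, the function $z\mapsto D\psi(\Sigma^*+z(\Sigma-\Sigma^*))[B]$ is holomorphic and bounded by $L\|B\|_F$ on $|z|<r_0/\delta$. The Schwarz lemma gives
$$|D\psi(\Sigma)[B]-D\psi(\Sigma^*)[B]|\le C\delta\|B\|_F.\tag{12}$$
For $y,y'\in\mathcal U_s$, iterating Lemma 3(ii) gives
$$\|\Phi_{s,t}(y)-\Phi_{s,t}(y')-F^{t-s}(y-y')\|_F\le C\delta(t-s)\rho^{t-s}\|y-y'\|_F.$$
Combine this with (12), integrated along the segment from $\Phi_{s,t}(y')$ to $\Phi_{s,t}(y)$. It follows that the holomorphic function
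$$f_{s,t}(y)=\psi(\Phi_{s,t}(y))-D\psi(\Sigma^*)[F^{t-s}y]$$
has Lipschitz constant at most $C\delta(t-s+1)\rho^{t-s}$ on $\mathcal U_s$.

Each $\eta_s$ lies in the complex span of $\mathcal T$. Telescoping with (11) therefore gives
$$\psi(\bar\Sigma^{(t)})-\psi(\Sigma^*)-\sum_{s=1}^t\langle g,F^{t-s}\eta_s\rangle_*=\sum_{s=1}^t\{f_{s,t}(\eta_s)-f_{s,t}(0)\}.$$
By Lemma 5(ii) and a union bound over $(s,t)$, the right side is at most $C\delta\sqrt{\log n/b}=C\sqrt q\,(\log n)/b$ in modulus. Since $b\asymp n/\log^2n$, the theorem follows. ∎

### 5. Proof of efficiency and of the variance formula

**Theorem 2.** *Assume (A1)–(A4), $K\to\infty$ and $K\le n$. Let $A=(I-F)^{-1}g$, and let $\varphi(O)=E\{s_A(X)\mid O\}$ be the efficient influence function. Then*
$$\sqrt n\,\{\hat\psi-\psi(\Sigma^*)\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi(O_i)+o_p(1),$$
*and both limits in (4) hold.*

*Proof.* We have $E\varphi=0$ and $E\varphi^2=\langle A,(I-F)A\rangle_*=\sigma^2$. Since $s_A(X)$ is a Gaussian polynomial of degree two with bounded variance, $E\varphi^4\le Es_A(X)^4\le C$.

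Average Theorem 1 over $t$. By (A4), the remainder is $o(n^{-1/2})$ for all $K$ chains at once, with probability tending to one. The linear term of a chain is
$$\frac1{b(T-T_0)}\sum_{s=1}^T\ \sum_{i\in\text{batch }s}w_i\,s_{A_s}(\tilde X_i^*),\qquad A_s=\sum_{t=\max(s,T_0+1)}^TF^{t-s}g.$$
Here $\|A_s\|_F\le C$ for all $s$, and $\|A_s-A\|_F\le C\rho^{T-s}$ for $s>T_0$. Given the weights, the summands are independent and centered. Replacing each $A_s$ by $A$, and $b(T-T_0)$ by $n$, therefore makes an error with second moment $O\{T_0/(Tn)\}=o(1/n)$.

Index the weights and imputations of chain $k$ by $k$, and put
$$Z_k=n^{-1/2}\sum_{i\le bT}w_{ik}\,s_A(\tilde X_{ik}^*).$$
We have shown that
$$\frac1K\sum_{k=1}^K\big|\sqrt n\{\hat\psi_k-\psi(\Sigma^*)\}-Z_k\big|^2=o_p(1).\tag{13}$$

Given the observed data $\mathcal O$, the $Z_k$ are i.i.d., and $E|Z_k|^4\le C$. Write $\varphi_i=\varphi(O_i)$. Since $Ew_i=1$,
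$$E(Z_k\mid\mathcal O)=\bar Z:=n^{-1/2}\sum_{i\le bT}\varphi_i.$$
Chebyshev's inequality and (13) give $\sqrt n\{\hat\psi-\psi(\Sigma^*)\}=\bar Z+o_p(1)$. At most $mT$ records are unused, so the stated expansion follows. Lyapunov's theorem gives asymptotic normality.

Next, $\hat V=-\operatorname{Re}K^{-1}\sum_k(\hat\psi_k-\hat\psi)^2$. By (13) and the fourth-moment bound,
$$n\hat V=\bar Z^2-\operatorname{Re}E(Z_1^2\mid\mathcal O)+o_p(1).$$
By (2), $Ew_i^2=0$. For $i\ne l$, $Ew_iw_l$ equals $m/(m-1)$ within a group and 1 across groups. Distinct records are imputed independently given $\mathcal O$. Hence
$$\bar Z^2-E(Z_1^2\mid\mathcal O)=\frac1n\sum_{i\le bT}\varphi_i^2-\frac1{n(m-1)}\sum_{\substack{i\ne l\\\text{same group}}}\varphi_i\varphi_l.$$
The first term is $\sigma^2+o_p(1)$. The second has second moment $O\{1/(nm)\}$. ∎

**Corollary 1.** *Suppose that, in the original coordinates, the eigenvalues of $\Sigma^*$ lie in a fixed known interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and that $p=o(n/\log^6n)$. Assume one of the following.*

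*(i) The data are MAR, each variable is missing with probability at most $\epsilon_0(\lambda_+/\lambda_-)$, and $\Sigma_0=\lambda_+I$.*

*(ii) The data are MCAR, each pair of variables is observed with probability at least a fixed known $\alpha>0$, and $\Sigma_0$ is the matrix of available-case second moments of $n_0=\lfloor n/\log n\rfloor$ records set aside.*

*Then, with $r$ as in (A2), Theorem 2 holds for each mean, covariance, entry of the concentration matrix, partial correlation, regression slope and error variance, and for $p^{-1/2}\log\det\Sigma^*$.*

*Proof.* The gradient of $p^{-1/2}\log\det\Sigma$ is $p^{-1/2}\Sigma^{-1}$, which is bounded in Frobenius norm near $\Sigma^*$. The other functionals are analytic functions of a bounded number of entries of $\Sigma$ or $\Sigma^{-1}$, with denominators bounded away from zero. In each case $\sigma^2\ge\langle g,g\rangle_*$. The right side is the classical complete-data variance, which the eigenvalue condition bounds below. Thus (A3) holds. Case (i) is (A2)(b) with $\kappa=\lambda_+/\lambda_-$.

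In case (ii), work in the original coordinates. For $A\in\mathcal T$, the observed information is
$$\tfrac12E\operatorname{tr}\big[\{(\Sigma^*_{SS})^{-1}A_{SS}\}^2\big]\ge\frac{\alpha\|A\|_F^2}{2\lambda_+^2}\ge\alpha(\lambda_-/\lambda_+)^2\langle A,A\rangle_*.$$
This gives (A1).

Condition on the patterns of the records set aside. With probability tending to one, every pair is observed at least $\alpha n_0/2$ times. Then $\Sigma_0-\Sigma^*$ is a sum of independent centered entrywise products $\Gamma_i\circ(X_iX_i^\top-\Sigma^*)$, where the entries of $\Gamma_i$ lie in $[0,2/(\alpha n_0)]$. Applied to a unit vector, each product has $p$ coordinates of variance at most $C/n_0^2$. Its Frobenius norm is at most $Cq/n_0$, except with probability $n^{-30}$. Truncation and (T3) give $\|\Sigma_0-\Sigma^*\|=O_p(\sqrt{q\log n/n_0})=o_p(1)$. Hence (A2)(a) holds with probability tending to one, and Theorem 2 applies to the remaining records. ∎

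**Remark R2** *(On the bias of maximum likelihood).* Let a response and $k$ covariates be independent standard Gaussian variables with known means. Observe the covariates in all $n$ records and the response in $n/2$ of them, where $k<n/2-1$. The maximum likelihood estimate of the variance of the response is $2\,\mathrm{RSS}/n+\hat\beta^\top\hat\Sigma_X\hat\beta$. Here RSS and $\hat\beta$ come from least squares on the complete records, and $\hat\Sigma_X$ uses all records. By the inverse Wishart mean, its expectation is
$$1-\frac{2k}n+\frac kn+\frac{k}{2(n/2-k-1)}=1+\frac{k(k+1)}{n(n/2-k-1)}.$$
The bias exceeds $n^{-1/2}$ when $k\gg n^{3/4}$, although the complete-data estimate is exactly unbiased.

**Remark R3** *(On optimality).* A standard mixture argument (see Ingster et al., 2010) shows that an error of order $\sqrt p/n$ is unavoidable even with complete data. Compare $\Sigma^*=I$ with the alternatives in which variable 2 has covariance vector $av$ with the last $p-2$ variables. Here $v$ is a random sign vector scaled to unit length, and $a^2=\min(1/4,\sqrt{p-2}/n)$. Under every alternative, $\Omega_{22}=1/(1-a^2)$. With $v'$ an independent copy of $v$, the likelihood ratio of the mixture has second moment
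$$E(1-a^2v^\top v')^{-n}\le2\exp\{2n^2a^4/(p-2)\}\le2e^2.$$
No test therefore separates the two hypotheses consistently, and $\Omega_{22}$ cannot be estimated uniformly with error $o_p(a^2)$. In particular, root-$n$ inference is impossible when $p/n\to\infty$, so (A4) is sharp up to its logarithmic factor.
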